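# Learning-Based Ambiguity Sets for Stochastic Jump Linear Systems: an Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\ell_1$ error of the empirical distribution of $N$ i.i.d. observations from a set of $k$ elements. The main theorem of Schuurmans, Sopasakis and Patrinos gives a confidence radius for this error, on which their stability guarantees for jump linear systems rest. Its proof imports a sharp estimate of the mean error. We give a short, self-contained proof of the theorem for every sample size, distribution and confidence level. The sharp constant $\sqrt{2/\pi}$ comes from averaging one probability density with its mirror image and applying $1+x\le e^x$. Neither a normal approximation theorem nor Stirling's formula is needed. The same computation reduces the remainder in the radius from order $(k/N)^{3/4}$ to order $(k/N)^{3/2}$ when $2\le k\le N$.

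## I. Introduction

### A. Background and motivation

A controller designed from data has to tolerate the error in the estimated disturbance distribution. Distributionally robust design does this by imposing stability over an *ambiguity set* around the estimate. The resulting guarantee depends on knowing how large that set must be.

For $\ell_1$ balls around the empirical distribution, Schuurmans, Sopasakis and Patrinos [1, Sec. III-B] prove that the radius

$$
r_{\mathrm M}=\sqrt{\frac{2\ln(1/\alpha)}{N}}+\sqrt{\frac{2(k-1)}{\pi N}}+\frac{4k^{1/2}(k-1)^{1/4}}{N^{3/4}} \tag{1}
$$

gives confidence $1-\alpha$. The first term comes from McDiarmid's inequality [2], which Berend and Kontorovich [3] had applied to the same error. The other two terms are a bound on the mean error, quoted from Kamath, Orlitsky, Pichapati and Suresh [4, Lemma 7].

The difficulty lies in the constant $\sqrt{2/\pi}$, which the familiar short arguments miss. Bounding mean deviations by standard deviations [3] replaces it by $1$. A union bound over subsets [5] replaces it by $\sqrt{2\ln 2}$ for large $k$. Neither implies (1) for all parameters.

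There are two established ways to reach the sharp constant. One is a quantitative central limit theorem such as the Berry–Esseen theorem, which, as we recall, is the tool used in [4]. The other combines de Moivre's formula for the binomial mean deviation [6] with estimates of factorials. In this line, Frame [7] found the first asymptotic correction. Elezović [8] recently gave a full expansion, together with explicit bounds based on Robbins's form of Stirling's formula. To obtain (1) from those bounds, one must still control the rounding of the binomial mean and treat success probabilities near $0$ and $1$.

### B. Main contributions

We first prove that a binomial variable $X$ with arbitrary parameters satisfies

$$
\mathbb E|X-\mathbb EX|\le\sqrt{\frac{2\operatorname{Var}X+1}{\pi}} .
$$

The starting point is de Moivre's telescoping sum and its classical connection with the beta integral [6]. The step we add, which we have not seen used for this purpose, is a reflection of that integral. The rounded mean then cancels exactly, no factorial has to be estimated, and one computation covers all success probabilities in $(0,1)$.

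We then deduce (1), with a smaller remainder. The concentration step is the standard argument of Hoeffding [9] and McDiarmid [2], and we claim no novelty for it. We write it out so that the whole proof uses only calculus, the Gaussian integral, and the AM–GM, Cauchy–Schwarz and Markov inequalities.

This proof is contained in Section III. Section IV and the Appendix are supplements, covering the passage to stability and the other radius given in [1].

### C. Notation

We write $\Delta_k$ for the set of probability vectors in $\mathbb R^k$, and $x_+=\max\{x,0\}$. For symmetric matrices, $P\prec P'$ means that $P'-P$ is positive definite. All integrals are over $\mathbb R$.

## II. Problem statement

### A. Stochastic jump linear systems

As in [1], consider

$$
x_{t+1}=A_{w_t}x_t+B_{w_t}u_t ,
$$

where the modes $w_t\in\{1,\dots,k\}$ are i.i.d. with unknown distribution $p\in\Delta_k$. A gain $K$ is *mean-square stabilizing* if the feedback $u_t=Kx_t$ gives $\mathbb E\|x_t\|_2^2\to0$ for every $x_0$.

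### B. Ambiguity sets with prescribed confidence

The data are $N\ge1$ independent draws $\omega_1,\dots,\omega_N$ from $p$, independent of the modes $w_t$. Let $\hat p_i$ be the fraction of draws equal to $i$, and set

$$
\mathcal A_r(\hat p)=\{\mu\in\Delta_k:\|\mu-\hat p\|_1\le r\}.
$$

Given $\alpha\in(0,1)$, we seek a radius $r$, depending only on $\alpha$, $k$ and $N$, such that

$$
\mathbb P\big[p\in\mathcal A_r(\hat p)\big]\ge1-\alpha . \tag{2}
$$

## III. Learning-based ambiguity estimation

### A. Binomial bounds

**Lemma 1 (Mean deviation).** *Let $X$ be binomial with $N\ge1$ trials and success probability $a\in[0,1]$, and let $b=1-a$. Then*

$$
D:=\mathbb E|X-Na|\le\sqrt{\frac{2Nab+1}{\pi}} .
$$

*Proof.* Assume $0<a<1$, since otherwise $D=0$. For $\theta\in\mathbb R$, put

$$
M(\theta)=b+ae^\theta,\qquad a_\theta=\frac{ae^\theta}{M(\theta)},\qquad
q_j(\theta)=\binom Nj\frac{(ae^\theta)^jb^{N-j}}{M(\theta)^N}.
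$$

The $q_j(\theta)$ are the binomial weights with success probability $a_\theta$. Define $g_j=j(1-a_\theta)q_j$ for $j\le N$, and $g_{N+1}=0$. Since $(N-j)a_\theta q_j=g_{j+1}$,

$$
q_j'=(j-Na_\theta)\,q_j=g_j-g_{j+1}.
$$

Let $m=\lceil Na\rceil\in\{1,\dots,N\}$ and $g=g_m$. Summing over $j\ge m$ gives

$$
\frac{d}{d\theta}\sum_{j\ge m}q_j=\sum_{j\ge m}(j-Na_\theta)\,q_j=g . \tag{3}
$$

The tail probability $\sum_{j\ge m}q_j$ rises from $0$ to $1$ as $\theta$ runs over $\mathbb R$, so $\int g=1$. At $\theta=0$, (3) gives $g(0)=\mathbb E(X-Na)_+=D/2$. The definition of $g$ therefore yields

$$
g(\theta)=\frac D2\,e^{m\theta}M(\theta)^{-(N+1)} .
$$

Now average $g$ with its reflection. The AM–GM inequality removes $m$:

$$
1=\int\frac{g(\theta)+g(-\theta)}2\,d\theta
\;\ge\;\frac D2\int\big(M(\theta)M(-\theta)\big)^{-(N+1)/2}\,d\theta .
$$

Substitute $y=e^{\theta/2}-e^{-\theta/2}$, for which $M(\theta)M(-\theta)=1+aby^2$ and $dy=(1+y^2/4)^{1/2}d\theta$. Using $1+x\le e^x$ and $ab\le1/4$, we get

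$$
\frac2D\ge\int(1+aby^2)^{-\frac{N+1}2}\Big(1+\frac{y^2}4\Big)^{-\frac12}dy
\ge\int e^{-(Nab+\frac12)y^2/2}\,dy
=2\sqrt{\frac{\pi}{2Nab+1}} .\qquad\blacksquare
$$

### B. Ambiguity radius

**Lemma 2 (Concentration, cf. [2], [3]).** *For every $\epsilon>0$,*

$$
\mathbb P\big[\|\hat p-p\|_1>\mathbb E\|\hat p-p\|_1+\epsilon\big]\le e^{-N\epsilon^2/2}.
$$

*Proof.* Let $S=N\|\hat p-p\|_1$ and $S_n=\mathbb E[S\mid\omega_1,\dots,\omega_n]$. Changing one draw changes $S$ by at most $2$. By independence, the same holds for $S_n$. Hence, conditionally on $\omega_1,\dots,\omega_{n-1}$, the increment $\xi=S_n-S_{n-1}$ has mean zero and lies in an interval of length $2$.

Under this conditioning, $\varphi(\lambda)=\ln\mathbb Ee^{\lambda\xi}$ satisfies $\varphi(0)=\varphi'(0)=0$. Also, $\varphi''(\lambda)$ is the variance of $\xi$ when its law is reweighted in proportion to $e^{\lambda\xi}$, so $\varphi''\le1$. Thus $\varphi(\epsilon)\le\epsilon^2/2$.

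Applying this for $n=N,\dots,1$ gives $\mathbb Ee^{\epsilon(S-\mathbb ES)}\le e^{N\epsilon^2/2}$. By Markov's inequality, $\mathbb P[S-\mathbb ES>N\epsilon]\le e^{-N\epsilon^2/2}$. $\blacksquare$

**Theorem 3 (Ambiguity radius).** *For all integers $k,N\ge1$, all $p\in\Delta_k$ and all $\alpha\in(0,1)$, property (2) holds with*

$$
r=r_\star:=\sqrt{\frac{2\ln(1/\alpha)}N}+\sqrt{\frac{2(k-1)}{\pi N}+\frac{k^2}{\pi N^2}} . \tag{4}
$$

*It also holds with the radius $r=r_{\mathrm M}$ of [1], given in (1).*

*Proof.* Each count $N\hat p_i$ is binomial. Lemma 1, the Cauchy–Schwarz inequality and $\sum_ip_i^2\ge1/k$ give

$$
\mathbb E\|\hat p-p\|_1\le\frac1N\sum_{i=1}^k\sqrt{\frac{2Np_i(1-p_i)+1}{\pi}}
\le\frac1N\sqrt{\frac{2N(k-1)+k^2}{\pi}} .
$$

Lemma 2 with $\epsilon=\sqrt{2\ln(1/\alpha)/N}$ proves the first claim.

For the second, assume $k\ge2$, since otherwise $\hat p=p$. The last term of (1) is then at least $2(k/N)^{3/4}$. If $k>N$, this exceeds $2$, so $\mathcal A_{r_{\mathrm M}}(\hat p)=\Delta_k$. If $k\le N$, it exceeds $k/(\sqrt\pi N)$, and $\sqrt{x+y}\le\sqrt x+\sqrt y$ gives $r_\star\le r_{\mathrm M}$. $\blacksquare$

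The two radii have the same leading terms but different remainders. For $k\ge2$, the inequality $\sqrt{x+y}\le\sqrt x+y/(2\sqrt x)$ and $2(k-1)\ge k$ show that

$$
r_\star\le\sqrt{\frac{2\ln(1/\alpha)}N}+\sqrt{\frac{2(k-1)}{\pi N}}+\frac1{2\sqrt\pi}\Big(\frac kN\Big)^{3/2}.
$$

## IV. Design of distributionally robust controllers

To turn the radius into a design condition, [1] dualizes the worst-case expectation over $\mathcal A_r(\hat p)$ by means of the Attouch–Brézis theorem. One can instead write down both optimizers. The maximizing distribution below is well known; see, for example, [10].

**Lemma 4 (Worst-case expectation).** *For $\hat p\in\Delta_k$, $r\ge0$ and $v\in\mathbb R^k$,*

$$
\max_{\mu\in\mathcal A_r(\hat p)}\mu^\top v=\min_{z\in\mathbb R^k}\Big\{\max_i(v_i-z_i)+r\|z\|_\infty+\hat p^\top z\Big\}. \tag{5}
$$

*Proof.* The identity $\mu^\top v=\mu^\top(v-z)+(\mu-\hat p)^\top z+\hat p^\top z$ proves "$\le$". If $r\ge2$, then $z=0$ gives equality.

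Let $r<2$. Remove mass $r/2$ from $\hat p$, emptying coordinates in increasing order of $v_i$, and let $\tau$ be the least $v_i$ at which mass remains. Put the removed mass on a coordinate where $v$ takes its maximum $\bar v$. The resulting $\mu$ lies in $\mathcal A_r(\hat p)$ and satisfies

$$
\mu^\top v=\sum_i\hat p_i\max\{v_i,\tau\}+\frac r2(\bar v-\tau).
$$

Take $c=(\bar v+\tau)/2$ and $z_i=\max\{v_i,\tau\}-c$. Then $v_i-z_i\le c$ and $\|z\|_\infty\le(\bar v-\tau)/2$, so the expression in braces in (5) is at most $\mu^\top v$. $\blacksquare$

Write $\bar A_i=A_i+B_iK$. Applying (5) at each $x$, with $v_i=x^\top\bar A_i^\top P\bar A_ix$, gives the exact reformulation of [1, Sec. IV]. Restricting $z$ to quadratic forms in $x$, as is done there, gives the following guarantee.

**Proposition 5 (Stability with prescribed confidence).** *Let $r\in\{r_\star,r_{\mathrm M}\}$. With probability at least $1-\alpha$ over the data, every gain $K$ for which there exist $P\succ0$ and symmetric $H_1,\dots,H_k$ with*

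$$
\bar A_i^\top P\bar A_i-H_i\pm rH_j+\sum_{l=1}^k\hat p_lH_l\prec P\qquad\text{for all } i,j \text{ and both signs} \tag{6}
$$

*is mean-square stabilizing.*

*Proof.* By Theorem 3, it suffices to consider data for which $p\in\mathcal A_r(\hat p)$. Taking $z_i=x^\top H_ix$ in (5) and using (6), we obtain $\sum_ip_i\bar A_i^\top P\bar A_i\prec P$. This remains true with $\gamma P$ on the right for some $\gamma\in(0,1)$. With the data fixed, $\mathbb E[x_t^\top Px_t]\le\gamma^t\,x_0^\top Px_0\to0$. $\blacksquare$

The matrix inequalities of [1], which involve cost weights $Q$ and $R$, imply (6) whenever $Q+K^\top RK\succ0$.

## V. Numerical comparison

The table evaluates (1) and (4) at confidence $1-\alpha=0.9$.

| $k$ | $N$ | $r_{\mathrm M}$ | $r_\star$ |
|---:|---:|---:|---:|
| 2 | 100 | 0.473 | 0.295 |
| 10 | 100 | 1.147 | 0.461 |
| 10 | 10,000 | 0.067 | 0.045 |
| 100 | 10,000 | 0.227 | 0.101 |

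We do not claim that $r_\star$ is the least valid radius. For small $k$, for instance, the bound of [5] can be smaller.

## VI. Conclusion

We proved the ambiguity radius theorem of [1] in full from elementary inequalities. Its one delicate ingredient, the sharp bound on the mean error, follows from symmetrizing the derivative of a binomial tail probability and comparing it with a Gaussian integral. The argument also gives the radius $r_\star$, which can replace $r_{\mathrm M}$ in the controller design.

## Appendix

**The Dvoretzky–Kiefer–Wolfowitz radius.** In [1, Sec. III-A], property (2) is also derived, from the DKW inequality, for

$$
r_{\mathrm{DKW}}=2k\sqrt{\frac{\ln(2/\alpha)}{2N}} .
$$

This already follows from Lemma 2 and the variance bound used in [3], namely

$$
\mathbb E\|\hat p-p\|_1\le\sum_{i=1}^k\sqrt{\frac{p_i(1-p_i)}N}\le\sqrt{\frac{k-1}N}.
$$

Indeed, with $L=\ln(1/\alpha)$, they give (2) for $r=(\sqrt{2L}+\sqrt{k-1})/\sqrt N$. By Cauchy–Schwarz and $1<2\ln2$,

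$$
r\le\sqrt{\frac{k(2L+1)}N}\le\sqrt{\frac{2k\ln(2/\alpha)}N}=\frac{r_{\mathrm{DKW}}}{\sqrt k}\le r_{\mathrm{DKW}} .\qquad\blacksquare
$$
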